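\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of asymptotic normality for weighted LAD estimators in heteroscedastic autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Zhu (2019) that the weighted least absolute deviations estimator (LADE) is asymptotically normal in an autoregression with heteroscedasticity of unknown form. First, we show that near-epoch dependence of the conditional density, the central technical hypothesis of the original proof, can be dropped, and that $2+\delta$ moments can replace $4+\delta$. Second, we locate the estimator by evaluating its score at finitely many points, with no appeal to a convexity lemma or an argmin theorem. Third, we deduce Zhu's theorem on kernel-estimated weights, with the bandwidth condition $nb^{5+\delta}\to\infty$ relaxed to $nb^2\to\infty$. Two regularity conditions left out of the original statements are made explicit, and examples show that those statements fail without them.
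\end{abstract}

\section{Introduction}

Let $y_1,\dots,y_n$ follow the autoregressive (AR) model
\begin{equation}\label{model}
y_t=\mu_0+\phi_{10}y_{t-1}+\cdots+\phi_{p0}y_{t-p}+\e_t,
\end{equation}
whose errors factor as
\begin{equation}\label{error}
\e_t=g_tu_t,\qquad g_t=g(t/n).
\end{equation}
The scale function $g$ is deterministic and unknown. The sequence $\{u_t\}_{t\in\mathbb Z}$ is strongly mixing with conditional median zero, and it may be both non-stationary and conditionally heteroscedastic.

Least squares theory for models of this form is due to Phillips and Xu (2006) and Xu and Phillips (2008). The second of these papers weights the observations by a kernel estimate of the scale, following Carroll (1982) and Robinson (1987). The least absolute deviations estimator (LADE) was studied by Zhu and Ling (2015) for stationary errors and by Zhu (2019) under \eqref{error}. The main result of Zhu (2019), his Theorem 2.1, is the asymptotic normality of the LADE with deterministic weights. His Theorem 6.1 adds that estimating the weights $g_t$ costs nothing asymptotically.

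The original proof of the main result expands the objective function by the identity of Knight (1998). It handles the quadratic term with the mixingale law of large numbers of Andrews (1988), and for this it assumes that the conditional density of $u_t$ at zero is near-epoch dependent (NED). It ends with an argmin theorem of Kato (2009), which descends from the convexity arguments of Pollard (1991) and Hjort and Pollard (1993). For estimated weights, six further comparisons are made, with the moment inequalities of Shao and Yu (1996) among the tools. Later work on a related heavy-tailed model (She, Dai and Ling, 2025) also imposes a dependence condition on the conditional density and appeals to Kato's results.

We shorten the argument in three places.

First, no dependence theory for the conditional density is needed. Its value at zero is close to the conditional mean of $I(|u_t|\le\delta)/(2\delta)$. Up to a bounded martingale difference, it is therefore close to a bounded function of the single variable $u_t$, and the law of large numbers reduces to a variance bound. This box kernel is the one in the covariance estimator of Powell (1991). We use it only as a device of proof, with $\delta$ held fixed.

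Second, we work with the score in place of the objective function. A subgradient inequality at finitely many fixed points gives the rate and the linear representation together. This is the monotonicity device of Minty (1962). For earlier uses of monotone scores in statistics, see Jure\v{c}kov\'a (1977), Brown (1985) and Ritov (1987).

Third, estimated weights require a single comparison. As in Robinson (1987), we expand the reciprocal of the weight to second order. One nonnegative sum then bounds all the remainders, and the linear term splits into martingales by the decomposition of Gordin (1969) and McLeish (1975).

Each hypothesis that we take from Zhu (2019) is kept or weakened. We also write out two that are not printed there: continuity of the conditional densities must have some uniformity in $t$, and, for estimated weights only, the Riemann sums of the kernel must converge. Remarks \ref{rem_density} and \ref{rem_kernel} show that the theorems are false if these are simply omitted.

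Sections 2 and 3 state the results for deterministic and estimated weights, and Section 4 concludes. The proofs are in Appendix A and rest on four lemmas proved in Appendix B.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\kappa$ for the $L^\kappa$-norm, $A'$ for a transpose, $I(\cdot)$ for an indicator, and m.d.s.\ for martingale difference sequence. Sums over $t$ or $i$ run from $1$ to $n$ unless otherwise marked. The letters $C$ and $c$ denote positive constants that may change from line to line and depend neither on $n$ nor on any index of summation.

\section{The weighted LADE}

Put $\theta_0=(\mu_0,\phi_{10},\dots,\phi_{p0})'$ and $Y_{t-1}=(1,y_{t-1},\dots,y_{t-p})'$, and let $\Theta\subset\mathbb R^{p+1}$ be compact. For weights $w_t=w(t/n)$, the weighted LADE is any measurable choice of
\[
\widehat\theta_{wn}\in\arg\min_{\theta\in\Theta}\sum_t\frac{|y_t-Y_{t-1}'\theta|}{w_t}.
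\]
Let $\F_t=\sigma(u_i;i\le t)$. The mixing coefficient $\alpha_u(k)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $t$, $A\in\F_t$ and $B\in\sigma(u_i;i\ge t+k)$. For $t\ge1$, write $f_t$ for the density of $u_t$ conditional on $\F_{t-1}$, and set
\[
\omega_t(\delta)=\sup_{|x|\le\delta}|f_t(x)-f_t(0)|.
\]
We work under five assumptions.

\begin{ass}\label{a1}
$\theta_0$ lies in the interior of $\Theta$, and $\phi_0(z)=1-\sum_{j=1}^p\phi_{j0}z^j$ has no zero with $|z|\le1$.
\end{ass}

\begin{ass}\label{a2}
$g$ and $w$ map $[0,1]$ into an interval $[\underline C,\overline C]\subset(0,\infty)$ and have finitely many discontinuities.
\end{ass}

\begin{ass}\label{a3}
$E[\sgn(u_t)|\F_{t-1}]=0$ for $t\ge1$.
\end{ass}

\begin{ass}\label{a4}
(i) $\alpha_u(k)\to0$, and $\sup_t\|u_t\|_r<\infty$ for some $r>2$.

(ii) For $j,k\ge1$, $Eu_{t-j}$ and $E(u_{t-j}u_{t-k})$ do not depend on $t\ge1$.
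\end{ass}

\begin{ass}\label{a5}
(i) Almost surely, $f_t$ is continuous and $f_t(0)>0$.

(ii) With $q=r/(r-2)$, we have $\lim_{\delta\to0}\limsup_{n\to\infty}n^{-1}\sum_t\|\omega_t(\delta)\|_q=0$.

(iii) For $j,k\ge1$, $Ef_t(0)$, $E[f_t(0)u_{t-j}]$ and $E[f_t(0)u_{t-j}u_{t-k}]$ do not depend on $t\ge1$.
\end{ass}

The initial values in \eqref{model} may be zero, as in Zhu (2019), or any $\F_0$-measurable variables bounded in $L^r$.

Zhu (2019) takes $r>4$ and requires in addition that $\{f_t(0)\}$ be $L^{2+\delta}$-NED. Our only condition that is absent from his list is Assumption \ref{a5}(ii), an averaged form of continuity at zero uniformly in $t$. By uniform integrability, it holds if $\sup_tP(\omega_t(\delta)>\epsilon)\to0$ as $\delta\to0$ for each $\epsilon>0$ and $\sup_{|x|\le1}f_t(x)$ is bounded in $L^\kappa$ for some $\kappa>q$. When $r>4$, one can take $\kappa=2$. It is automatic in Zhu's ARCH-type setting, where $f_t(x)=\sigma_t^{-1}f(x/\sigma_t)$ with $f$ continuous and $\sigma_t$ bounded away from zero.

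Since $f_t$ integrates to one, $f_t(0)\le(2\delta)^{-1}+\omega_t(\delta)$. Assumption \ref{a5}(ii) therefore gives
\begin{equation}\label{fbound}
\frac1n\sum_t\|f_t(0)\|_q\le C.
\end{equation}

To describe the limit, write $1/\phi_0(z)=\sum_{j\ge0}\alpha_jz^j$, with $\alpha_j=0$ for $j<0$, and put $\rho=\mu_0/\phi_0(1)$. Let $a_0=(1,\rho,\dots,\rho)'$ and $a_j=(0,\alpha_{j-1},\dots,\alpha_{j-p})'$ for $j\ge1$. These vectors decay geometrically. The regressor with its scale frozen at $g(x)$ is
\[
X_t(x)=a_0+g(x)\sum_{j\ge1}a_ju_{t-j}.
\]
Define
\begin{equation}\label{Sigma}
\Sigma_1=\int_0^1\frac{E[X_t(x)X_t(x)']}{w^2(x)}\,dx,\qquad
\Sigma_2=\int_0^1\frac{E[f_t(0)X_t(x)X_t(x)']}{g(x)w(x)}\,dx.
\end{equation}
These matrices do not depend on $t$. Multiplying out gives the entries listed in (2.2)--(2.6) of Zhu (2019).

\begin{thm}\label{thm1}
Under Assumptions \ref{a1}--\ref{a5}, $\Sigma_1$ and $\Sigma_2$ are positive definite, and
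\[
\sqrt n(\widehat\theta_{wn}-\theta_0)
=(2\Sigma_2)^{-1}\frac1{\sqrt n}\sum_t\frac{Y_{t-1}\sgn(u_t)}{w_t}+o_p(1)
\to_d N\Big(0,\frac14\Sigma_2^{-1}\Sigma_1\Sigma_2^{-1}\Big).
\]
\end{thm}

\begin{rem}\label{rem_density}
Continuity of each $f_t$ separately is not enough, even together with NED. Let $\varphi$ be the standard normal density. Choose an even continuous function $\beta$ supported in $[-1,1]$ with $\beta(0)>0$, $|\beta|\le\varphi(1)$ and $\int\beta(x)dx=\int x^2\beta(x)dx=0$. Let the $u_t$ be independent with densities
\[
f_t(x)=\varphi(x)+\beta(2^{|t|}x).
\]
They are symmetric with variance one, their moments of each order are bounded, and $f_t(0)$ is a constant. Thus Assumptions 2.1--2.5 of Zhu (2019) hold as printed. But $\int_0^xf_t$ differs from $\int_0^x\varphi$ by at most $2^{-|t|}$. Replacing $f_t$ by $\varphi$ in \eqref{condmean} below therefore makes a total error of order $n^{-1/2}$ in $L^1$, and the proof yields Theorem \ref{thm1} with $\varphi(0)$ in place of $f_t(0)$. The true limiting covariance is $\{1+\beta(0)/\varphi(0)\}^2$ times the stated one.
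\end{rem}

\section{The feasible adaptive LADE}

Write $\widehat\theta_n$ and $\widehat\theta_{an}$ for the weighted LADE with $w\equiv1$ and $w=g$, and write $\Sigma_{a1},\Sigma_{a2}$ for the matrices \eqref{Sigma} with $w=g$. Given a kernel $K$ and a bandwidth $b=b_n$, estimate $g_t$ from the residuals $\widehat\e_i=y_i-Y_{i-1}'\widehat\theta_n$ by
\[
\widehat g_t=\sum_ik_{ti}|\widehat\e_i|,\qquad
k_{ti}=\frac{K_{ti}}{\sum_{j=1}^nK_{tj}},\qquad
K_{ti}=K\Big(\frac{t-i}{nb}\Big)I(i\ne t).
\]
The feasible adaptive LADE $\widetilde\theta_{an}$ minimizes $\sum_t|y_t-Y_{t-1}'\theta|/\widehat g_t$ over $\Theta$. Two further assumptions are used.

\begin{ass}\label{a6}
$E|u_t|=1$ for all $t$, $r>4$, and $\alpha_u(k)\le Ck^{-2r/(r-4)}$.
\end{ass}

\begin{ass}\label{a7}
(i) $K$ is a bounded probability density with finitely many discontinuities and with positive mass on each side of zero.

(ii) $b\to0$ and $nb^2\to\infty$.

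(iii) $(nb)^{-1}\sum_{|j|<n}K(j/(nb))\to1$.
\end{ass}

Assumption \ref{a6} restates Assumptions 6.1--6.2 of Zhu (2019), with $r=4+\delta_0$. His kernel is continuous, so it must have mass on both sides of zero for $\widehat g_1$ and $\widehat g_n$ to be defined. His bandwidth satisfies $nb^{5+\delta}\to\infty$, and he reaches (ii) only when $E(|u_t|\,|\F_{t-1})=1$. Condition (iii) follows from (i) and (ii) whenever $K$ has compact support or monotone tails. This covers the uniform, Epanechnikov, biweight and Gaussian kernels.

\begin{thm}\label{thm2}
Under Assumptions \ref{a1}--\ref{a5} and \ref{a6}--\ref{a7},
\[
\sqrt n(\widetilde\theta_{an}-\theta_0)=\sqrt n(\widehat\theta_{an}-\theta_0)+o_p(1)
\to_dN\Big(0,\frac14\Sigma_{a2}^{-1}\Sigma_{a1}\Sigma_{a2}^{-1}\Big).
\]
\end{thm}

\begin{rem}\label{rem_kernel}
Assumption \ref{a7}(iii) excludes kernels such as the following. Start from a continuous kernel with compact support. For $n$ in a sparse subsequence, add triangular spikes of height one at the points $j/(nb)$ with $n\sqrt b\le|j|<n$. Make their total area less than one, and rescale the original kernel to keep unit mass. The result is a bounded continuous density. Along the subsequence, $K_{ti}=1$ whenever $|t-i|\ge n\sqrt b$, so $k_{ti}\le C/n$, and $\widehat g_t$ tends in probability to the constant $\int_0^1g$, uniformly in $t$. The proof of Theorem \ref{thm2} then makes $\widetilde\theta_{an}$ equivalent to the unweighted LADE, whose limiting covariance is in general different.
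\end{rem}

\section{Concluding remarks}

Theorem \ref{thm1} needs only a variance bound for bounded mixing variables, a pointwise expansion of the score, and the martingale central limit theorem. Because the conditional density inherits its law of large numbers from $\{u_t\}$, there is no NED property to verify for a particular volatility model. Theorem \ref{thm2} needs Burkholder's inequality in addition. The bootstrap and portmanteau results of Zhu (2019) are not treated here.

\appendix

\section{Proofs of Theorems}

We quote three standard facts. The third is used only for Theorem \ref{thm2}.

\begin{itemize}
\item[(F1)] If $X$ is $\sigma(u_i;i\ge t+k)$-measurable and $1\le\kappa\le\kappa'\le\infty$, then
\[
\|E(X|\F_t)-EX\|_\kappa\le6\,\alpha_u(k)^{1/\kappa-1/\kappa'}\|X\|_{\kappa'}
\]
(McLeish, 1975, Lemma 2.1).

\item[(F2)] Let $\{X_{nt},\F_t\}$ be an m.d.s.\ for each $n$. If $\sum_tE(X_{nt}^2|\F_{t-1})$ tends in probability to a constant $\sigma^2$, and $\sum_tE|X_{nt}|^r\to0$ for some $r>2$, then $\sum_tX_{nt}\to_dN(0,\sigma^2)$ (Hall and Heyde, 1980, Corollary 3.1).

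\item[(F3)] If $\{X_t\}$ is an m.d.s., $1<\kappa<\infty$ and $\nu=\min(\kappa,2)$, then $\|\sum_tX_t\|_\kappa^\nu\le C_\kappa\sum_t\|X_t\|_\kappa^\nu$. This is the usual consequence of Burkholder's inequality (Hall and Heyde, 1980, Theorem 2.10).
\end{itemize}

Set $u_{t0}=g_{t0}=1$. For $j\ge1$, set $u_{tj}=u_{t-j}$, and set $g_{tj}=g_{t-j}$ if $j<t$ and $g_{tj}=0$ otherwise. Solving \eqref{model} gives
\begin{equation}\label{MA}
Y_{t-1}=\sum_{j\ge0}a_jg_{tj}u_{tj}+R_t,\qquad\|R_t\|_r\le C\lambda^t
\end{equation}
for some $\lambda\in(0,1)$, where $R_t$ carries the initial values. In particular $\|Y_{t-1}\|_r\le C$. Fix $\delta_n=n^{-\gamma}$ with $0<\gamma<1/2-1/r$. By Markov's inequality,
\begin{equation}\label{maxY}
P\Big(\max_{t\le n}\|Y_{t-1}\|>\delta_n\sqrt n\Big)\le Cn(\delta_n\sqrt n)^{-r}\to0.
\end{equation}

For positive weights $W=(W_t)$, which may depend on $n$, and for $v\in\mathbb R^{p+1}$, define the score
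\[
S_n(v,W)=\frac1{\sqrt n}\sum_t\frac{Y_{t-1}}{W_t}\sgn\Big(\e_t-\frac{v'Y_{t-1}}{\sqrt n}\Big)
=\sum_t\frac1{W_t}\Big(\frac{\xi_t}{\sqrt n}-J_t\Big),
\]
where
\[
\xi_t=Y_{t-1}\sgn(u_t),\qquad
J_t=\frac{Y_{t-1}}{\sqrt n}\{\sgn(u_t)-\sgn(u_t-x_t)\},\qquad
x_t=\frac{v'Y_{t-1}}{g_t\sqrt n}.
\]
By Assumption \ref{a3}, $\{\xi_t\}$ is an m.d.s. Call $W$ \emph{regular with limit $w$} if it is deterministic, takes values in $[\underline C,\overline C]$, and satisfies $W_{\lceil nx\rceil}\to w(x)$ for almost every $x\in(0,1]$. The weights $w_t=w(t/n)$ are an example.

\begin{pro}\label{pro1}
Under Assumptions \ref{a1}--\ref{a5}, $\Sigma_1$ and $\Sigma_2$ are positive definite. If $W$ is regular with limit $w$, then, in $L^1$,
\[
\frac1n\sum_t\frac{Y_{t-1}Y_{t-1}'}{W_t^2}\to\Sigma_1,\qquad
\frac1n\sum_t\frac{f_t(0)Y_{t-1}Y_{t-1}'}{g_tW_t}\to\Sigma_2.
\]
\end{pro}

\begin{proof}
Let $(h_t,G_t,G)$ stand for $(1,W_t^{-2},w^{-2})$ or for $(f_t(0),(g_tW_t)^{-1},(gw)^{-1})$, and insert \eqref{MA} into $n^{-1}\sum_tG_th_tY_{t-1}Y_{t-1}'$. By \eqref{fbound}, $\|h_t\|_q\le Ct$. Since $1/q+2/r=1$, H\"older's inequality shows that the terms containing $R_t$ are $O(1/n)$ in $L^1$. What remains is $\sum_{j,k\ge0}a_ja_k'A_{jk}$, where
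\[
A_{jk}=\frac1n\sum_tG_tg_{tj}g_{tk}\,h_tu_{tj}u_{tk},\qquad E|A_{jk}|\le C.
\]
By Lemma \ref{lem_lln}, $A_{jk}-EA_{jk}\to0$ in $L^1$. As $E(h_tu_{tj}u_{tk})$ does not depend on $t$, bounded convergence gives
\[
EA_{jk}\to E(h_tu_{tj}u_{tk})\int_0^1G(x)g(x)^{I(j>0)+I(k>0)}\,dx.
\]
Since $\sum_j\|a_j\|<\infty$, these limits may be summed over $j$ and $k$, and the sum is \eqref{Sigma}.

For definiteness, take $t=p+1$ and $v=(v_0,\dots,v_p)'\ne0$. As $h_t>0$, it suffices to show that $v'X_t(x)\ne0$ almost surely. If $v_1=\dots=v_p=0$, then $v'X_t(x)=v_0\ne0$. Otherwise let $j\ge1$ be the first index with $v_j\ne0$. Then $v'X_t(x)$ is $v_jg(x)u_{t-j}$ plus an $\F_{t-j-1}$-measurable variable, and $u_{t-j}$ has a conditional density.
\end{proof}

\begin{pro}\label{pro2}
Let Assumptions \ref{a1}--\ref{a5} hold, and let $W$ be regular with limit $w$. For each fixed $v$, we have $\sum_t\|J_t\|=O_p(1)$ and
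\[
S_n(v,W)=S_n(0,W)-2\Sigma_2v+o_p(1).
\]
\end{pro}

\begin{proof}
Let $I_t=I(\|Y_{t-1}\|\le\delta_n\sqrt n)$. By \eqref{maxY}, all the $I_t$ equal one with probability tending to one. Almost surely, $\sgn(u_t)-\sgn(u_t-x_t)$ equals $2\sgn(x_t)$ if $u_t$ lies between $0$ and $x_t$, and zero otherwise. Hence
\begin{equation}\label{condmean}
m_t:=E(J_t|\F_{t-1})=\frac{2Y_{t-1}}{\sqrt n}\int_0^{x_t}f_t(x)\,dx,\qquad
E(\|J_t\|\,|\F_{t-1})=\|m_t\|.
\end{equation}
When $I_t=1$ we have $|x_t|\le C\delta_n$. H\"older's inequality and Assumption \ref{a5}(ii) thus give
\begin{equation}\label{drift}
\sum_tE\,I_t\Big\|m_t-\frac{2f_t(0)}{ng_t}Y_{t-1}Y_{t-1}'v\Big\|
\le\frac Cn\sum_t\|\omega_t(C\delta_n)\|_q\to0.
\end{equation}
Together with \eqref{fbound}, this shows that $\sum_tE\,I_t\|J_t\|=\sum_tE\,I_t\|m_t\|=O(1)$, and the first claim follows. Since $I_t\|J_t\|\le2\delta_n$, orthogonality of martingale differences gives
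\[
E\Big\|\sum_t\frac{I_t(J_t-m_t)}{W_t}\Big\|^2\le C\delta_n\sum_tE\,I_t\|J_t\|\to0.
\]
Combining this with \eqref{drift} and Proposition \ref{pro1}, we get $\sum_tJ_t/W_t=2\Sigma_2v+o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Proposition \ref{pro1}, the conditional covariance matrices of the terms of $S_n(0,w)$ add up to $\Sigma_1+o_p(1)$. Their absolute $r$-th moments add up to $O(n^{1-r/2})$. Applying (F2) to linear combinations gives $S_n(0,w)\to_dN(0,\Sigma_1)$. By Proposition \ref{pro2}, Lemma \ref{lem_score} applies with $A=2\Sigma_2$ and $Z_n=A^{-1}S_n(0,w)$, and the theorem follows.
\end{proof}

We turn to estimated weights. Put $\overline g_t=\sum_ik_{ti}g_i$ and $e_i=|\widehat\e_i|-|\e_i|$. By the triangle inequality and Theorem \ref{thm1},
\begin{equation}\label{resid}
|e_i|\le\frac{L_n\|Y_{i-1}\|}{\sqrt n},\qquad L_n:=\sqrt n\|\widehat\theta_n-\theta_0\|=O_p(1).
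\end{equation}

\begin{pro}\label{pro3}
Under the assumptions of Theorem \ref{thm2}, $S_n(v,\widehat g)=S_n(v,\overline g)+o_p(1)$ for each fixed $v$.
\end{pro}

\begin{proof}
Write $\Delta_t=\widehat g_t-\overline g_t=\Delta_{1t}+\Delta_{2t}$, with $\Delta_{1t}=\sum_ik_{ti}g_i(|u_i|-1)$ and $\Delta_{2t}=\sum_ik_{ti}e_i$. Put
\[
Q=\frac1{\sqrt n}\sum_t\|Y_{t-1}\|\Delta_t^2,\qquad
T_l=\frac1{\sqrt n}\sum_t\frac{\xi_t\Delta_{lt}}{\overline g_t^2}\quad(l=1,2).
\]
We have
\[
\frac1{\widehat g_t}-\frac1{\overline g_t}
=-\frac{\Delta_t}{\widehat g_t\overline g_t}
=-\frac{\Delta_t}{\overline g_t^2}+\frac{\Delta_t^2}{\widehat g_t\overline g_t^2}.
\]
Use the first form for the terms $J_t$ of the score and the second for the terms $\xi_t$. By Lemma \ref{lem_kernel}(iii), with probability tending to one,
\[
\|S_n(v,\widehat g)-S_n(v,\overline g)\|\le\|T_1\|+\|T_2\|+CQ+C\sum_t|\Delta_t|\,\|J_t\|.
\]
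Since $\|J_t\|\le2\|Y_{t-1}\|/\sqrt n$, the Cauchy--Schwarz inequality bounds the last sum by $(2Q\sum_t\|J_t\|)^{1/2}$. In view of Proposition \ref{pro2}, it remains to show that $Q$, $T_2$ and $T_1$ are $o_p(1)$. By Lemma \ref{lem_kernel}(i), each row and each column of $(k_{ti})$ has sum of squares at most $C/(nb)$.

\emph{The term $Q$.} Let $s=2r/(r-1)$, so that $1/r+2/s=1$. Lemma \ref{lem_proj} gives $\|\Delta_{1t}\|_s^2\le C/(nb)$. By \eqref{resid}, $|\Delta_{2t}|\le L_nn^{-1/2}\sum_ik_{ti}\|Y_{i-1}\|$, and this last sum is bounded in $L^s$. H\"older's inequality now gives $Q=O_p((nb^2)^{-1/2})$.

\emph{The term $T_2$.} Let $M_i=\sum_tk_{ti}\xi_t/\overline g_t^2$. By orthogonality, $\|M_i\|_2\le C(nb)^{-1/2}$. Exchanging the two sums,
\[
\|T_2\|=\Big\|\frac1{\sqrt n}\sum_ie_iM_i\Big\|
\le\frac{L_n}n\sum_i\|Y_{i-1}\|\,\|M_i\|=O_p((nb)^{-1/2}).
\]

\emph{The term $T_1$.} By Lemma \ref{lem_proj}, $T_1=n^{-1/2}\sum_{m\ge0}B_m$, where $B_m=\sum_{t,j}c_{tj}\xi_tD_{jm}$. Here $c_{tj}=k_{t,j+m}g_{j+m}/\overline g_t^2$ for $1\le j+m\le n$, and $c_{tj}=0$ for other $j$. Split $B_m$ according to which index is larger:
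\[
B_m=\sum_tc_{tt}\xi_tD_{tm}
+\sum_t\xi_t\Big(\sum_{j<t}c_{tj}D_{jm}\Big)
+\sum_jD_{jm}\Big(\sum_{1\le t<j}c_{tj}\xi_t\Big).
\]
The first sum has $L^1$-norm at most $C\psi_m/b$. By (F3), the first bracket has $L^2$-norm at most $C\psi_m(nb)^{-1/2}$, and the second has $L^4$-norm at most $C(nb)^{-1/2}$. Also $\|\xi_t\|_4\le C$ and $\|D_{jm}\|_2\le\psi_m$. Each of the last two sums therefore consists of at most $n$ martingale differences with $L^{4/3}$-norm at most $C\psi_m(nb)^{-1/2}$. Applying (F3) with $\kappa=4/3$, we obtain
\[
n^{-1/2}E\|B_m\|\le C\psi_m\{(nb^2)^{-1/2}+(nb^2)^{-1/4}\}.
\]
Since $\sum_m\psi_m<\infty$ and $nb^2\to\infty$, it follows that $E\|T_1\|\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By Lemma \ref{lem_kernel}(ii), $\overline g$ is regular with limit $g$. Orthogonality and bounded convergence give
\[
E\|S_n(0,\overline g)-S_n(0,g)\|^2\le\frac Cn\sum_t(\overline g_t-g_t)^2\to0.
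\]
Propositions \ref{pro2} and \ref{pro3} then yield $S_n(v,\widehat g)=S_n(0,g)-2\Sigma_{a2}v+o_p(1)$ for each $v$. By Lemma \ref{lem_score},
\[
\sqrt n(\widetilde\theta_{an}-\theta_0)=(2\Sigma_{a2})^{-1}S_n(0,g)+o_p(1).
\]
Theorem \ref{thm1} gives the same representation for $\widehat\theta_{an}$, together with the limit law.
\end{proof}

\section{Some technical lemmas}

Theorem \ref{thm1} uses only the first two lemmas.

\begin{lem}\label{lem_lln}
Let Assumptions \ref{a4}--\ref{a5} hold. Fix $j,k\ge0$, put $U_t=u_{tj}u_{tk}$, and let $X_t=U_t$ or $X_t=f_t(0)U_t$. Then, for every bounded array of constants $c_{nt}$,
\begin{equation}\label{LLN}
E\Big|\frac1n\sum_tc_{nt}(X_t-EX_t)\Big|\to0.
\end{equation}
\end{lem}

\begin{proof}
The integrable sequences $\{X_t\}$ that satisfy \eqref{LLN} form a vector space $\mathcal L$, which is closed under approximation in the seminorm $\limsup_nn^{-1}\sum_tE|X_t|$. The space $\mathcal L$ contains two kinds of uniformly bounded sequences, because the variance of the average tends to zero for both:
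\begin{itemize}
\item[(a)] martingale differences, which are uncorrelated;
\item[(b)] functions of $(u_{t-m},\dots,u_t)$ with $m$ fixed, whose covariances at lag $l>m$ are $O(\alpha_u(l-m))$ by (F1).
\end{itemize}
The truncation $U_t^L=U_tI(|U_t|\le L)$ is of kind (b), and $E|U_t-U_t^L|\le CL^{1-r/2}$. Hence $\{U_t\}\in\mathcal L$.

Now let $\chi_t=I(|u_t|\le\delta)/(2\delta)$ and $\overline\chi_t=E(\chi_t|\F_{t-1})$. Since $U_t$ is $\F_{t-1}$-measurable,
\[
\overline\chi_tU_t^L=\chi_tU_t^L-(\chi_t-\overline\chi_t)U_t^L
\]
is a sequence of kind (b) minus one of kind (a). Letting $L\to\infty$ with $\delta$ fixed gives $\{\overline\chi_tU_t\}\in\mathcal L$. Finally, $\overline\chi_t$ is the average of $f_t$ over $[-\delta,\delta]$, so
\[
E|f_t(0)U_t-\overline\chi_tU_t|\le E[\omega_t(\delta)|U_t|]\le C\|\omega_t(\delta)\|_q.
\]
Letting $\delta\to0$ and using Assumption \ref{a5}(ii) gives $\{f_t(0)U_t\}\in\mathcal L$.
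\end{proof}

\begin{lem}\label{lem_score}
Let $\theta_0$ be interior to $\Theta$. Suppose that, with probability tending to one, the possibly random weights $W_t$ are positive and $\theta_n$ minimizes $\sum_t|y_t-Y_{t-1}'\theta|/W_t$ over $\Theta$. Suppose also that, for a fixed positive definite matrix $A$ and some $Z_n=O_p(1)$,
\[
S_n(v,W)=A(Z_n-v)+o_p(1)\quad\text{for each fixed }v.
\]
Then $V_n:=\sqrt n(\theta_n-\theta_0)=Z_n+o_p(1)$.
\end{lem}

\begin{proof}
Apply $|y|-|x|\ge\sgn(x)(y-x)$, with $y$ the residual at $\theta_n$ and $x$ the residual at $\theta_0+v/\sqrt n$. Dividing by $W_t$, summing, and using the minimality of $\theta_n$, we get
\begin{equation}\label{minty}
(V_n-v)'S_n(v,W)\ge0\quad\text{whenever }\theta_0+v/\sqrt n\in\Theta.
\end{equation}
Fix $\epsilon,M,\eta>0$ and a finite $\eta$-net $\mathcal N$ of the ball $\{\|v\|\le M+\epsilon\}$. With probability tending to one, every $v\in\mathcal N$ satisfies both the inequality in \eqref{minty} and $\|S_n(v,W)-A(Z_n-v)\|\le\eta$.

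On that event, suppose that $\|Z_n\|\le M$ and $V_n-Z_n=\ell e$ with $\|e\|=1$ and $\ell\ge2\epsilon$. Pick $v\in\mathcal N$ within $\eta$ of $Z_n+\epsilon e$. Then
\[
\Big\|\frac{V_n-v}{\ell-\epsilon}-e\Big\|\le\frac\eta\epsilon,\qquad
\|S_n(v,W)+\epsilon Ae\|\le(1+\|A\|)\eta.
\]
Since $e'Ae$ is bounded away from zero on the unit sphere, this contradicts \eqref{minty} if $\eta$ was chosen small enough in terms of $A$ and $\epsilon$. Therefore
\[
\limsup_nP(\|V_n-Z_n\|\ge2\epsilon)\le\limsup_nP(\|Z_n\|>M),
\]
and we let $M\to\infty$.
\end{proof}

\begin{lem}\label{lem_proj}
Let Assumptions \ref{a4} and \ref{a6} hold, and let $s=2r/(r-1)$. For $m\ge0$ put
\[
D_{jm}=E(|u_{j+m}|\,|\F_j)-E(|u_{j+m}|\,|\F_{j-1}).
\]
Then $\{D_{jm}\}_j$ is an m.d.s., $\|D_{jm}\|_s\le\psi_m$ for a summable sequence $\{\psi_m\}$, and $|u_i|-1=\sum_{m\ge0}D_{i-m,m}$ in $L^s$. Moreover, for all constants $c_i$,
\begin{equation}\label{linear}
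\Big\|\sum_ic_i(|u_i|-1)\Big\|_s^2\le C\sum_ic_i^2.
\end{equation}
\end{lem}

\begin{proof}
The martingale property is immediate. Since $1/s-1/r=(r-3)/(2r)$, (F1) gives
\[
\|E(|u_i|\,|\F_{i-m})-1\|_s\le C(m+1)^{-(r-3)/(r-4)}.
\]
The right side is summable, and we take $\psi_m$ to be twice its value. The series for $|u_i|-1$ telescopes, and the same bound shows that it converges. For \eqref{linear}, apply (F3) to $\sum_ic_iD_{i-m,m}$ and add the norms over $m$.
\end{proof}

\begin{lem}\label{lem_kernel}
Under the assumptions of Theorem \ref{thm2}:

(i) for large $n$, $k_{ti}\le C/(nb)$ and $\sum_tk_{ti}\le C$;

(ii) $\overline g$ is regular with limit $g$;

(iii) $P(\min_t\widehat g_t\ge c)\to1$ for some $c>0$.
\end{lem}

\begin{proof}
(i) We have $K\ge c$ on two closed intervals of a common length $2\ell>0$, one in $(0,\infty)$ and one in $(-\infty,0)$. Cut $\{1,\dots,n\}$ into consecutive blocks of length $N=\lfloor\ell nb\rfloor$, discarding any remainder. Because $b\to0$, for large $n$ every $t$ has a block $\mathcal B_t$ on which $K_{ti}\ge c$: use the positive interval when $t>n/2$ and the negative one otherwise. Thus each row sum of $(K_{ti})$ is at least $cN$. By Assumption \ref{a7}(iii), each row sum and each column sum is at most $Cnb$. This proves (i), and it also shows that $k_{ti}\ge c/N$ for $i\in\mathcal B_t$.

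(ii) For fixed $R$, the terms with $|j|\le Rnb$ contribute $\int_{-R}^RK+o(1)$ to the normalized sum in Assumption \ref{a7}(iii). Hence
\[
\limsup_n\max_t\sum_{i:\,|i-t|>Rnb}k_{ti}\le C\int_{|x|>R}K(x)\,dx.
\]
The right side is small for large $R$, while $Rb\to0$ for each $R$. So $\overline g_{\lceil nx\rceil}\to g(x)$ at every continuity point of $g$. As an average of the $g_i$, each $\overline g_t$ lies in $[\underline C,\overline C]$.

(iii) By \eqref{linear} and Chebyshev's inequality, the average of $|u_i|$ over a given block is below $1/2$ with probability at most $C/N$. There are at most $n/N$ blocks, and $n/N^2=O(1/(nb^2))\to0$. So, with probability tending to one, for all $t$,
\[
\widehat g_t\ge\frac cN\sum_{i\in\mathcal B_t}|\widehat\e_i|\ge c\Big(\frac{\underline C}2-\max_i|e_i|\Big).
\]
Finally, $\max_i|e_i|=o_p(1)$ by \eqref{maxY} and \eqref{resid}.
\end{proof}

\end{document}
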